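\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the cutoff dependence of adaptation in the quadratic integrate-and-fire model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bfseries\boldmath
Consider the neuron model $v'=F(v)-w+I$, $w'=a(bv-w)$, where $a,b>0$ and $F$ grows at least like $v^{1+\varepsilon}$. Touboul showed that during a spike $v$ blows up in finite time, and that $w$ then diverges logarithmically in the quadratic model but converges in the quartic and exponential models. We give a short proof, valid for every orbit on which $v$ is unbounded above. It rests on one fact: $w$ is an average of its initial value and of the past values of $bv$. No phase-plane analysis or comparison equation is needed. The proof also shows that $w$ converges exactly when $\int^\infty x\,dx/F(x)$ is finite, and that $w\sim ab\log v$ in the quadratic model. In the three models named, every other orbit is bounded. The original statement asserts blow-up for all orbits that do not converge to an equilibrium. For the quadratic model we prove this when $b\le a$, and show that it fails for some inputs $I$ when $b>a$.}

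\section{Introduction}
Adaptive integrate-and-fire models describe a neuron by its membrane potential $v$ and an adaptation variable $w$. Between spikes,
\begin{equation}\label{eq:model}
\begin{cases}
v'=F(v)-w+I,\\
w'=a\,(b\,v-w),
\end{cases}
\end{equation}
with constants $a,b\ge0$ and $I\in\mathbb R$. Throughout, $F:\mathbb R\to\mathbb R$ is of class $C^1$ and satisfies the following growth condition.

\begin{Assump}\label{A:growth}
For some $\alpha,\varepsilon>0$, we have $F(x)\ge\alpha x^{1+\varepsilon}$ for all large $x$.
\end{Assump}

The standard examples are the \emph{quadratic} model $F(v)=v^2$ \citep{Izh03}, the \emph{exponential} model $F(v)=e^v$ or $e^v-v$ \citep{BG05}, and the \emph{quartic} model $F(v)=v^4+2av$ \citep{Tou08a}. When $v$ reaches a cutoff $\theta$, the state jumps from $(\theta,w)$ to $(c,w+d)$, where $c$ and $d$ are constants. The value of $w$ at the cutoff is thus the only part of the state that survives a spike.

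\citet{Tou08b} proved that on a spiking orbit of \eqref{eq:model} the potential blows up in finite time, that $w$ diverges like a logarithm of $v$ in the quadratic model, and that $w$ converges if $F$ grows at least like $v^{2+\varepsilon}$. That proof has four stages. The orbit is first confined to a \emph{spiking zone}, by a result of \citet{TB09} that involves the stable manifold of the saddle when there is one. A Gronwall comparison gives the blow-up. The orbit is then written as a graph $w=W(v)$, and $W$ is bounded below by a second comparison, with an auxiliary equation that is solved explicitly. A separate estimate bounds $W$ above. The later treatments known to us also use invariant regions and the equation for $W$ \citep{Tou10,Vel25}. In particular, \citet[Theorem~22]{Vel25} uses a separatrix and four regions of the plane to show that orbits are bounded or blow up, for $a=b=1$, growth at least $v^{2+\varepsilon}$, and a condition on the slope of $F$ at $-\infty$.

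This note argues in time instead. Since $w$ is an average over the past, it cannot stop a large potential that stands at its running maximum. This gives the blow-up. Since $w$ integrates $v$, its size is then that of the area under the spike. One asymptotic relation for this area replaces both bounds on $W$ and yields the exact constant.

The tools are classical: variation of constants, separation of variables and l'H\^opital's rule. The lower bound $F(v)-bv+I$ for $v'$ is that of \citet{Tou08b}, obtained here in a different way. \citet{Tou10} uses variation of constants for $w$ to study numerical errors, and remarks that $w=o(v)$ at a spike.

Section~\ref{sec:proof} proves the theorem and determines the orbits to which it applies. The wording of \citet{Tou08b} needs two corrections, which are justified there: the divergence of $w$ requires $ab>0$, and an orbit may fail both to converge and to blow up. Section~\ref{sec:cons} draws the consequences for the cutoff.

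\section{The adaptation variable during a spike}\label{sec:proof}
Let $(v,w)$ be the solution of \eqref{eq:model}, without reset, starting from $(v_0,w_0)$, and let $[0,t^*)$ be its maximal forward interval of existence. Put
\[
H(x)=F(x)+I-\max(w_0,bx),\qquad \Phi(x)=\int_{x_0}^x\frac{u\,du}{F(u)},
\]
where $x_0>0$ is such that $F>0$ on $[x_0,\infty)$. By Assumption~\ref{A:growth}, $H\sim F$ at $+\infty$. Fix any $R\ge v_0$ such that $H>0$ on $[R,\infty)$.

\begin{theorem}\label{thm:main}
Suppose that $v$ reaches $R$, as it does whenever it is unbounded above. Then $t^*<\infty$, and the following hold as $t\to t^*$.
\begin{enumerate}
\item[(i)] The potential $v$ increases to $+\infty$, and $v'\sim F(v)$.
\item[(ii)] If $\Phi(\infty)=\infty$, then $w/\Phi(v)\to ab$. Hence, when $ab>0$, we have $w\to+\infty$ if $F(x)=O(x^2)$ at $+\infty$, and $w\sim ab\log v$ in the quadratic model.
\item[(iii)] If $\Phi(\infty)<\infty$, then $w$ has a finite limit. This is the case if $F$ grows at least like $x^{2+\varepsilon}$ for some $\varepsilon>0$, as in the quartic and exponential models.
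\end{enumerate}
\end{theorem}

\begin{proof}
The second equation reads $(e^{at}w)'=ab\,e^{at}v$, so
\begin{equation}\label{eq:average}
w(t)=e^{-at}\,w_0+\int_0^t a\,e^{-a(t-s)}\;b\,v(s)\,ds.
\end{equation}
The weights are non-negative and have total mass $1$. Thus $w(t)$ is an average of $w_0$ and of the values $bv(s)$, $s\le t$.

Let $t_0$ be the first time at which $v=R$. Call $t\ge t_0$ a \emph{record} if $v(t)=\max_{[0,t]}v$. At a record, \eqref{eq:average} gives $w\le\max(w_0,bv)$, and therefore
\begin{equation}\label{eq:record}
v'\ge H(v)>0.
\end{equation}
The time $t_0$ is a record. A first zero of $v'$ after $t_0$ would also be a record, contradicting \eqref{eq:record}. So $v$ increases on $[t_0,t^*)$, and every time in this interval is a record. Integrating $1\le v'/H(v)$ gives
\[
t^*-t_0\le\int_R^\infty\frac{dx}{H(x)}<\infty.
\]
If $v$ were bounded, then $w$ would be bounded by \eqref{eq:average}, and the solution would extend beyond $t^*$. Hence $v\to+\infty$. Since $v$ is bounded below, so is $w$, again by \eqref{eq:average}. Together with $w\le\max(w_0,bv)$, this gives $w=O(v)=o(F(v))$. So $v'\sim F(v)$, which proves (i).

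It follows that $\frac{d}{dt}\Phi(v)=v\,v'/F(v)\sim v$. In particular this derivative is positive near $t^*$, and
\begin{equation}\label{eq:area}
\frac{d}{dt}\bigl(e^{at}w\bigr)=ab\,e^{at}v=\bigl(ab\,e^{at^*}+o(1)\bigr)\,\frac{d}{dt}\Phi(v).
\end{equation}
If $\Phi(\infty)=\infty$, l'H\^opital's rule gives $e^{at}w/\Phi(v)\to ab\,e^{at^*}$, which is (ii). If $\Phi(\infty)<\infty$, the right side of \eqref{eq:area} is integrable up to $t^*$, so $e^{at}w$ converges, which is (iii).
\end{proof}

Convexity of $F$, a standing hypothesis in \citet{Tou08b}, was not used. The condition $ab>0$ for divergence is necessary, since $w=e^{-at}w_0$ when $ab=0$.

\paragraph{Which orbits spike.}
Put $G(x)=F(x)-bx+I$. For $a>0$, the equilibria are the points $(x,bx)$ with $G(x)=0$. The comparison argument of \citet{Tou08b} starts from a point with $w_0\le bv_0$ and $G>0$ on $[v_0,\infty)$. At such a point $H=G$ on $[v_0,\infty)$, so Theorem~\ref{thm:main} applies at once with $R=v_0$.

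For a general initial condition, the only orbits left are those on which $v$ is bounded above. To describe them we need a condition at $-\infty$.\footnote{Some condition is needed, even for strictly convex $F$. Take $F(x)=e^x+(b+1)x$, $I=0$ and $(v_0,w_0)=(-1,-b)$. The record argument, with minima in place of maxima, gives $v'\le e^v+v\le e^{-1}-1$ at all times. Since $F$ is Lipschitz on $(-\infty,-1]$, the solution exists for all $t\ge0$, and $v\to-\infty$.}

\begin{Assump}\label{A:left}
We have $a,b>0$, and $F(x)-\min(a,b)\,x\to+\infty$ as $x\to-\infty$.
\end{Assump}

For $a,b>0$ this holds whenever $F$ is bounded below, hence in the three standard models. It also holds for convex $F$ with $F'(-\infty)\le0$, the hypothesis made in \citet{Tou10}.

\begin{proposition}\label{prop:rest}
Under Assumption~\ref{A:left}, suppose that $v$ is bounded above. Then the orbit is bounded and the system has an equilibrium. If moreover $b\le a$ and $F$ is strictly convex, the orbit converges to an equilibrium.
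\end{proposition}

\begin{proof}
The classical Li\'enard variable $z=av-w$ turns \eqref{eq:model} into
\[
z'=a\,G(v),\qquad v'=F(v)-av+I+z.
\]
By \eqref{eq:average}, $w\le M$ for some $M$, so $v\le(z+M)/a$. By Assumption~\ref{A:left}, $z'>0$ whenever $z$ is sufficiently negative, so $z$ is bounded below. The same assumption now gives $v'>0$ whenever $v$ is sufficiently negative, so $v$ is bounded below. By \eqref{eq:average} the orbit is bounded, and $t^*=\infty$. If $G$ had no zero, $z'$ would stay above a positive constant and $z$ would be unbounded. So there is an equilibrium.

For the last assertion put $y=bv-w$, so that $v'=G(v)+y$ and $y'=b\,G(v)-(a-b)y$. Then\footnote{Lyapunov functions of this kind are classical for circuit equations \citep{BM64} and for the FitzHugh--Nagumo system.}
\[
\frac{d}{dt}\Bigl(\frac{y^2}{2}-b\int_0^vG(x)\,dx\Bigr)=-(a-b)\,y^2-b\,G(v)^2.
\]
The orbit is bounded and $0<b\le a$, so $G(v(t))^2$ is integrable on $[0,\infty)$. It is also Lipschitz in $t$, hence tends to $0$. As $G$ is strictly convex, it has at most two zeros, and $v$ converges to one of them, say $x$. Then $w\to bx$ by \eqref{eq:average}.
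\end{proof}

Under Assumptions~\ref{A:growth} and~\ref{A:left}, the conclusions of Theorem~\ref{thm:main} therefore hold for every unbounded forward orbit, and for every orbit when there is no equilibrium. When $b\le a$ and $F$ is strictly convex, they hold for every orbit that does not converge to an equilibrium.

The abstract of \citet{Tou08b} makes this last claim for the quadratic model with arbitrary parameters. For each pair $b>a>0$ it is false for some $I$, because of the Hopf bifurcation described in \citet{Tou08a}. Indeed, take $I=b\mu-\mu^2$. The point $(\mu,b\mu)$ is an equilibrium whose Jacobian has trace $2\mu-a$ and determinant $a(b-2\mu)$. Hopf's theorem \citep{MM76} applies to a smooth family of planar vector fields with a smooth branch of equilibria. It states that if the trace has a simple zero at $\mu_0$ and the determinant is positive there, then every neighborhood of $\mu_0$ contains a parameter with a non-constant periodic orbit. These conditions hold at $\mu_0=a/2$, and a non-constant periodic orbit neither converges nor blows up. The correction discards only counterexamples, since Theorem~\ref{thm:main} covers every orbit on which $v$ does blow up to $+\infty$.

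\section{Consequences for the cutoff}\label{sec:cons}
Let $ab>0$ and fix an orbit as in Theorem~\ref{thm:main}. For $\theta\ge R$, let $W(\theta)$ be the value of $w$ when $v=\theta$, so that the state after the spike is $(c,W(\theta)+d)$. Since $\Phi'(x)\to0$, we have $\Phi(x)=o(x)$, and the theorem gives $w=o(v)$ in both cases. Thus $w'\sim ab\,v$, and dividing by $v'\sim F(v)$,
\begin{equation}\label{eq:sens}
W'(\theta)\sim\frac{ab\,\theta}{F(\theta)}\qquad(\theta\to\infty).
\end{equation}
In particular $W$ is strictly increasing for large $\theta$, and its slope is to leading order independent of the input and of the initial condition.

In the quadratic model $W(\theta)\sim ab\log\theta$, and \eqref{eq:sens} gives $W(2\theta)-W(\theta)\to ab\log2$. Doubling the cutoff therefore moves the reset point by an amount that does not tend to zero. The time of the first spike converges to $t^*$ as $\theta\to\infty$, but the state after it has no limit. The resulting changes of spike pattern are explored numerically in \citet{Tou08b}, and we do not revisit those simulations.

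When $\Phi(\infty)<\infty$, the reset point has a limit, and integrating \eqref{eq:sens} gives the error due to a finite cutoff:
\[
W(\infty)-W(\theta)\sim ab\int_\theta^\infty\frac{x\,dx}{F(x)}.
\]
This is asymptotic to $ab/(2\theta^2)$ in the quartic model and to $ab\,\theta e^{-\theta}$ in the exponential model.

\section*{Conclusion}
The blow-up of the potential and the behavior of the adaptation variable both follow from the linear equation for $w$. Read as an average, it shows that a sufficiently high potential never turns back, and that $v'\sim F(v)$. Read as an integral, it shows that $w$ follows $ab\int^v x\,dx/F(x)$. For $ab>0$, the reset point of a spiking orbit has a limit as the cutoff grows exactly when this integral converges, which it does for the quartic and exponential models and not for the quadratic one.

\end{document}
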